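# A Short Proof of Optimality and Convergence for Constrained Randomized Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the main result of Lebichot, Guex, Kivimäki and Saerens on randomized shortest paths (RSP) with constrained transition probabilities: the soft Bellman-Ford iteration converges to a unique fixed point, which defines the policy of minimum free energy. First, Jensen's inequality shows that the exponentiated error of the iteration is dominated by a single absorbing Markov chain. This yields uniqueness, convergence from every starting vector and the exact worst-case rate at once. Second, a telescoping product shows that the same chain is optimal among all feasible distributions on paths. Finally, the convergence of the dual algorithm and of soft value iteration for Markov decision processes are obtained as consequences. Zero-cost cycles and non-terminating policies are allowed, and no duality, contraction or dynamic programming theorem is used.

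## 1 Introduction

### 1.1 General introduction

In a **randomized shortest-paths** problem [1, 14, 7], an agent travels from a source node to a goal node along a random path. The distribution of this path minimizes a *free energy*: the expected cost, plus a temperature times the relative entropy with respect to a reference random walk. Lebichot et al. [9] introduced the **constrained RSP**, in which the environment imposes the transition probabilities at some of the nodes. Markov decision processes (MDPs) with a goal state are a special case.

Their main result is that this problem is solved by a recurrence that takes a soft minimum at the free nodes and an average at the constrained ones. Iterating the recurrence leads to a unique fixed point, from which the optimal policy is read off. Our purpose is to prove this result by elementary means.

### 1.2 Why look for another proof?

Several routes to the result, or to parts of it, are already available.

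- In [9], the recurrence is derived by invoking strong duality, differentiating a partition function and solving a system of logistic equations. Convergence is then deduced from the spectral radius of a Jacobian, which is treated as a matrix norm. This last step has a gap, since the update need not be a contraction in any norm (Section 6).
- Convergence can be deduced from the theory of stochastic shortest paths [4], by taking probability vectors as controls and checking that non-terminating policies have infinite cost. That theory rests on a classification of policies, on policy iteration and on a compactness argument; see also [3, Proposition 3]. For the soft recurrence in MDPs, see [13], and [12, Section 4.1] for the case where every policy is transient.
- Convergence can also be approached through fixed-point theorems for monotone concave maps [6], [15, Theorem 7.1.3], [11]. These need a positivity condition that fails at the zero vector when costs may vanish. One must therefore construct an auxiliary subsolution, and then run the concavity argument underlying those theorems.

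Related undiscounted recurrences have been studied in transportation science [2, 10]. Note also that the constraints of [9] bear only on *expected* edge counts, so the optimum must be compared with more distributions than those generated by MDP policies.

### 1.3 Measuring the error with the optimal walk

Every fixed point of the recurrence defines a random walk. We observe that, if each error $u_i$ is measured by $e^{\theta|u_i|}-1$, where $\theta$ is the inverse temperature, then one nonlinear update is bounded by one step of this walk. The error vanishes because the walk is absorbed. This observation replaces the convergence arguments listed above, and we are not aware of an earlier occurrence of it.

The other ingredients are known. The exponential change of variables is the one that makes the *unconstrained* problem linear [1, 16, 14]. Obtaining a fixed point by monotone iteration from zero, and bounding the error from above with an optimal policy, are standard in dynamic programming (see, e.g., [3]). The augmented costs come from [9], and our optimality identity is an instance of the Pythagorean identity for relative entropy [5]. The treatment of the dual algorithm follows Howard's policy improvement argument [8]. Everything needed from these ideas is proved below.

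### 1.4 Contributions and organization

To summarize, this note provides:

- a proof of uniqueness and global convergence from one inequality, with a sharp rate;
- a direct verification of optimality over all feasible path distributions;
- a proof that the dual algorithm of [9] is well defined and converges.

Section 2 sets up the problem and Section 3 states the main theorem. Sections 4 and 5 give its consequences for the dual algorithm and for MDPs. Section 6 contains an example and Section 7 concludes. The proof of the main theorem occupies Appendices A and B.

## 2 The constrained randomized shortest-paths framework

### 2.1 Background and notation

Take a directed graph on the nodes $1,\dots,n$, with source $1$ and goal $n$. The goal has no outgoing edge and is reachable from every node. This covers the strongly connected graphs of [9], once their goal is made absorbing. Each edge $(i,j)$ has a finite cost $c_{ij}\ge 0$. Sums over $j$ run over the successors of $i$, and vector inequalities are componentwise. We fix a temperature $T>0$ and put $\theta=1/T$.

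A **walk matrix** is an $n\times n$ matrix that is positive on the edges, zero elsewhere, and whose rows $i\ne n$ sum to one. Its row $n$ is zero, so the walker is killed after reaching the goal. The **reference random walk** is a given walk matrix $\mathbf Q=(q_{ij})$.

We use two elementary facts. First, for any walk matrix $\mathbf P$ and any starting node, the walker is killed within $n$ steps with positive probability. Hence $\|\mathbf P^n\|_\infty<1$, and

$$
\mathbf P^t\to \mathbf 0\quad\text{geometrically as } t\to\infty. \tag{1}
$$

In particular, the walk reaches the goal almost surely and its length has a geometric tail. Second, for a probability vector $(p_j)$ and real numbers $u_j$, Jensen's inequality gives

$$
-T\log\sum_j p_je^{-\theta u_j}\;\le\;\sum_j p_ju_j\;\le\;T\log\sum_j p_je^{\theta u_j}. \tag{2}
$$

The left-hand member is called the **softmin** of the $u_j$.

### 2.2 The constrained problem

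Let $\mathcal P$ be the set of finite paths from $1$ to $n$, cycles being allowed. For $\wp\in\mathcal P$, let $\tilde c(\wp)$ be the sum of the costs along $\wp$, and $\tilde\pi(\wp)$ the product of the $q_{ij}$. By (1), $\tilde\pi$ is a probability distribution on $\mathcal P$. The **free energy** of a distribution $\mathbb P$ on $\mathcal P$ is

$$
\Phi(\mathbb P)=\mathbb E_{\mathbb P}[\tilde c]+T\,J(\mathbb P\,|\,\tilde\pi),
\qquad
J(\mathbb P\,|\,\tilde\pi)=\sum_{\wp\in\mathcal P}\mathbb P(\wp)\log\frac{\mathbb P(\wp)}{\tilde\pi(\wp)}.
$$

Recall that the relative entropy $J$ takes values in $[0,\infty]$ and vanishes exactly when its two arguments coincide.

The nodes other than $n$ are split into **unconstrained** nodes $\mathcal U$ and **constrained** nodes $\mathcal C$. As in [9], the probabilities imposed on $\mathcal C$ are the reference ones. Let $\bar n_{ij}$ be the expected number of passages through $(i,j)$ under $\mathbb P$, and let $\bar n_i=\sum_j\bar n_{ij}$. We call $\mathbb P$ **feasible** if its expected path length is finite and

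$$
\bar n_{ij}=q_{ij}\,\bar n_i\qquad\text{for every edge }(i,j)\text{ with } i\in\mathcal C. \tag{3}
$$

The constrained RSP problem is to minimize $\Phi$ over the feasible distributions, which need not be Markovian. Requiring a finite expected length loses nothing, because all other distributions have infinite relative entropy (see the end of Appendix B).

## 3 Solving constrained RSP problems by the iterative algorithm

### 3.1 The recurrence and the main result

The **soft Bellman-Ford update** of [9] is the map $F:\mathbb R^n\to\mathbb R^n$ given by

$$
F_i(\mathbf x)=
\begin{cases}
-T\log\sum_j q_{ij}\,e^{-\theta(c_{ij}+x_j)} & \text{if } i\in\mathcal U,\\[2pt]
\sum_j q_{ij}\,(c_{ij}+x_j) & \text{if } i\in\mathcal C,\\[2pt]
0 & \text{if } i=n.
\end{cases} \tag{4}
$$

To a fixed point $\boldsymbol\phi^*$ of $F$ we associate **augmented costs** and a **policy**, defined on the edges by

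$$
c^*_{ij}=
\begin{cases}
c_{ij} & \text{if } i\in\mathcal U,\\
\phi^*_i-\phi^*_j & \text{if } i\in\mathcal C,
\end{cases}
\qquad\quad
p^*_{ij}=q_{ij}\,e^{-\theta(c^*_{ij}+\phi^*_j-\phi^*_i)}. \tag{5}
$$

On $\mathcal C$ we have $p^*_{ij}=q_{ij}$. On $\mathcal U$, the equation $\phi^*_i=F_i(\boldsymbol\phi^*)$ says precisely that $\sum_jp^*_{ij}=1$. Thus $\mathbf P^*=(p^*_{ij})$ is a walk matrix. We write $\mathbb P^*$ for the distribution it generates on $\mathcal P$.

**Theorem.**

1. *The map $F$ has exactly one fixed point $\boldsymbol\phi^*$. For every $\mathbf x\in\mathbb R^n$, the iterates $F^t(\mathbf x)$ converge geometrically to $\boldsymbol\phi^*$.*
2. *The distribution $\mathbb P^*$ is the unique solution of the constrained RSP problem, and $\Phi(\mathbb P^*)=\phi^*_1$. It is the Gibbs-Boltzmann distribution of the augmented costs. It is also the unique minimizer of the expected cost among the feasible distributions whose relative entropy is at most $J(\mathbb P^*|\,\tilde\pi)$.*

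Since $F$ does not depend on the source, the same policy is optimal from every node $i$, with value $\phi_i^*$.

### 3.2 The two relations behind the theorem

Define the **exponentiated error** of a vector $\mathbf x$ by

$$
d_i(\mathbf x)=e^{\theta|x_i-\phi^*_i|}-1 .
$$

Part 1 comes from the following inequality, proved in Appendix A:

$$
\mathbf d(F(\mathbf x))\le \mathbf P^*\,\mathbf d(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb R^n. \tag{6}
$$

The matrix on the right is the same for all $\mathbf x$, however far from the solution. Part 2 comes from the following identity, proved in Appendix B:

$$
\Phi(\mathbb P)=\phi^*_1+T\,J(\mathbb P\,|\,\mathbb P^*)\qquad\text{for all feasible }\mathbb P. \tag{7}
$$

In words, a feasible distribution pays exactly $T$ times its divergence from $\mathbb P^*$ on top of the optimal value.

## 4 Solving constrained RSP problems by the dual algorithm

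The other procedure of [9] maintains edge costs $c'_{ij}$, initially equal to $c_{ij}$. It sweeps repeatedly through the nodes $k\in\mathcal C$, and performs two steps at each of them:

1. With $w_{ij}=q_{ij}e^{-\theta c'_{ij}}$ on the edges and $w_{ij}=0$ elsewhere, solve $(\mathbf I-\mathbf W)\mathbf z=\mathbf e_n$, where $\mathbf e_n$ is the $n$th unit vector. Put $\psi_i=-T\log z_i$.
2. Set $c'_{kj}\leftarrow F_k(\boldsymbol\psi)-\psi_j$ for all successors $j$ of $k$.

The policy returned is proportional to $q_{ij}e^{-\theta(c'_{ij}+\psi_j)}$. The costs $c'_{ij}$ may become negative, so even the existence of a positive solution in step 1 needs an argument. Let $\boldsymbol\psi^{(t)}$ be the vector $\boldsymbol\psi$ associated with the costs obtained after $t$ sweeps. Appendix C deduces the following from the theorem.

**Corollary.** *The system in step 1 always has a unique solution, which is positive, and*

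$$
F^t(\boldsymbol\psi^{(0)})\le\boldsymbol\psi^{(t)}\le\boldsymbol\phi^*. \tag{8}
$$

*The vectors $\boldsymbol\psi$, the costs $c'_{ij}$ and the returned policy converge to $\boldsymbol\phi^*$, $c^*_{ij}$ and $\mathbf P^*$, respectively.*

## 5 Markov decision processes as a special case

Following [9], represent an MDP with a goal state by a bipartite graph. The non-goal states $k$ form $\mathcal U$ and the state-action pairs $a$ form $\mathcal C$. An edge $(k,a)$ carries the action cost $c_{ka}$ and the reference policy $q_{ka}$. An edge $(a,l)$ carries zero cost and the transition probability $q_{al}$ of the environment. On the state coordinates, two applications of $F$ make one step of **soft value iteration**:

$$
x_k\leftarrow-T\log\sum_{a}q_{ka}\exp\Big[-\theta\Big(c_{ka}+\sum_l q_{al}\,x_l\Big)\Big],\qquad x_n\leftarrow0 .
$$

By part 1 of the theorem, this iteration converges to the state coordinates of $\boldsymbol\phi^*$ from every starting vector, so it has no other fixed point.

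Moreover, the environment draws each next state from $q_{al}$ whatever the past. Every policy of finite expected duration, even a history-dependent one, therefore generates a distribution satisfying (3). By part 2, none of them has a lower free energy than the policy (5).

## 6 A simple illustration

Consider the graph with edges $1\to2$, $2\to1$, $1\to3$, $2\to3$ and $3\to4$, with unit costs, a uniform reference walk and $\mathcal C=\emptyset$. For $\mathbf x=(0,0,M,0)$ and $\mathbf y=(1,1,M,0)$,

$$
F(\mathbf y)-F(\mathbf x)=\Big(T\log\frac{1+e^{-\theta M}}{e^{-\theta}+e^{-\theta M}}\Big)(\mathbf y-\mathbf x).
$$

The scalar factor tends to $1$ as $M\to\infty$. Hence no norm makes $F$ a contraction on the non-negative orthant, contrary to what is asserted in [9, Appendix D]. The reason is that, for large $M$, the policy suggested by $\mathbf x$ almost never leaves the cycle between nodes $1$ and $2$. Inequality (6) is unaffected, since it involves only the policy of the fixed point.

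## 7 Conclusion

A fixed point of the soft Bellman-Ford update defines a random walk, and this one walk settles both halves of the main result of [9]. Its transition matrix bounds the error of the iteration, through (6). Its path distribution measures the suboptimality of every competitor, through (7). The only assumption on the structure of the graph is that the goal can be reached from every node.

---

## Appendix: Proofs of the main results

### A Convergence of the iterative algorithm

**Existence of a fixed point.** The map $F$ is continuous and order-preserving, and $F(\mathbf 0)\ge\mathbf 0$ because the costs are non-negative. So the sequence $F^t(\mathbf 0)$ is non-decreasing. Put $\bar c_i=\sum_jq_{ij}c_{ij}$, with $\bar c_n=0$. By (2), $F(\mathbf x)\le\bar{\mathbf c}+\mathbf Q\mathbf x$. Hence $F^t(\mathbf 0)\le\sum_{s\ge0}\mathbf Q^s\bar{\mathbf c}$, which is finite by (1). The sequence therefore converges to a fixed point $\boldsymbol\phi^*$.

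**Proof of (6).** Row $n$ reads $0\le0$. For $i\ne n$, put $\mathbf u=\mathbf x-\boldsymbol\phi^*$ and $v=F_i(\mathbf x)-\phi^*_i$. Substituting $\mathbf x=\boldsymbol\phi^*+\mathbf u$ in (4) and using (5) gives

$$
v=-T\log\sum_jp^*_{ij}e^{-\theta u_j}\ \ \text{ if } i\in\mathcal U,
\qquad
v=\sum_jp^*_{ij}u_j\ \ \text{ if } i\in\mathcal C. \tag{A.1}
$$

In both cases $v$ lies between the two outer members of (2). Thus, for either sign,

$$
e^{\pm\theta v}\le\sum_jp^*_{ij}e^{\pm\theta u_j}\le\sum_jp^*_{ij}e^{\theta|u_j|}.
$$

Choosing the sign of $v$ and subtracting $1=\sum_jp^*_{ij}$ gives row $i$ of (6).

**Convergence and uniqueness.** Using $s\le e^s-1$ and iterating (6), we obtain

$$
\theta\,|F^t(\mathbf x)-\boldsymbol\phi^*|\;\le\;\mathbf d(F^t(\mathbf x))\;\le\;(\mathbf P^*)^t\,\mathbf d(\mathbf x). \tag{A.2}
$$

The right-hand side tends to zero geometrically, by (1). If $\mathbf x$ is a fixed point, this forces $\mathbf x=\boldsymbol\phi^*$. Part 1 is proved. ∎

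*Remark (the rate is sharp).* By (A.1) and (2), $F(\mathbf x)-\boldsymbol\phi^*\le\mathbf P^*(\mathbf x-\boldsymbol\phi^*)$. Starting from $\mathbf x=\boldsymbol\phi^*-\mathbf e$, where $\mathbf e$ is the all-ones vector, we get $\boldsymbol\phi^*-F^t(\mathbf x)\ge(\mathbf P^*)^t\mathbf e$. This matches (A.2) up to a factor independent of $t$.

### B Optimality of the policy

**The distribution $\mathbb P^*$.** Its expected length is finite by (1), and the Markov property gives $\bar n_{ij}=p^*_{ij}\bar n_i$. Since $p^*_{ij}=q_{ij}$ on $\mathcal C$, it is feasible. When (5) is multiplied along a path, the terms in $\boldsymbol\phi^*$ telescope. As $\phi_n^*=0$, we find

$$
\mathbb P^*(\wp)=\tilde\pi(\wp)\,e^{-\theta\tilde c^*(\wp)}\,e^{\theta\phi^*_1}, \tag{B.1}
$$

where $\tilde c^*(\wp)$ is the total augmented cost of $\wp$. This is the Gibbs-Boltzmann distribution of the augmented costs, with partition function $\mathcal Z=e^{-\theta\phi^*_1}$.

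**Proof of (7).** Let $\mathbb P$ be feasible. By (3) and (5), augmenting the costs does not change their expectation:

$$
\mathbb E_{\mathbb P}[\tilde c^*-\tilde c]
=\sum_{i\in\mathcal C}\bar n_i\sum_jq_{ij}(\phi^*_i-\phi^*_j-c_{ij})
=\sum_{i\in\mathcal C}\bar n_i\big(\phi^*_i-F_i(\boldsymbol\phi^*)\big)=0 .
$$

Therefore, by (B.1),

$$
T\,J(\mathbb P\,|\,\mathbb P^*)=T\,J(\mathbb P\,|\,\tilde\pi)+\mathbb E_{\mathbb P}[\tilde c^*]-\phi^*_1=\Phi(\mathbb P)-\phi^*_1 .
$$

**Optimality.** By (7), $\Phi(\mathbb P^*)=\phi^*_1$, while $\Phi(\mathbb P)>\phi^*_1$ for every other feasible $\mathbb P$. If such a $\mathbb P$ also has $J(\mathbb P\,|\,\tilde\pi)\le J(\mathbb P^*|\,\tilde\pi)$, its expected cost must be strictly larger than that of $\mathbb P^*$. Part 2 is proved. ∎

*Remark (duality).* The Lagrange parameters $\lambda_{ij}=-(c_{ij}+\phi^*_j)$ of [9] satisfy $c^*_{ij}=c_{ij}+\lambda_{ij}-\sum_kq_{ik}\lambda_{ik}$ on $\mathcal C$. Their dual value is $-T\log\mathcal Z=\phi_1^*$, so the absence of a duality gap is a consequence of the proof.

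*Remark (infinite expected length).* Let $\ell(\wp)$ be the length of $\wp$. By (1), $K=\sum_\wp\tilde\pi(\wp)e^{\varepsilon\ell(\wp)}$ is finite for some $\varepsilon>0$. Apply $a\log(b/a)\le b$ with $a=\mathbb P(\wp)$ and $b=\tilde\pi(\wp)e^{\varepsilon\ell(\wp)}$, rearrange, and sum over $\wp$. This gives $\varepsilon\,\mathbb E_{\mathbb P}[\ell]\le J(\mathbb P\,|\,\tilde\pi)+K$ for every distribution $\mathbb P$. Infinite expected length thus implies infinite relative entropy, as claimed in Section 2.2.

### C Convergence of the dual algorithm

For the current costs, define the continuous, order-preserving map

$$
S_i(\mathbf x)=-T\log\sum_jq_{ij}e^{-\theta(c'_{ij}+x_j)}\quad(i\ne n),\qquad S_n(\mathbf x)=0 .
$$

The algorithm keeps $c'_{ij}=c_{ij}$ on $\mathcal U$, and step 2 preserves $\sum_jq_{ij}c'_{ij}=\bar c_i$ on $\mathcal C$. By (2), we therefore always have $S\le F$, with equality outside $\mathcal C$.

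**Solving the linear system.** Suppose that some $\mathbf x$ satisfies $\mathbf x\le S(\mathbf x)$. Then $S^t(\mathbf x)$ is non-decreasing, and $S^t(\mathbf x)\le F^t(\mathbf x)\to\boldsymbol\phi^*$. So it converges to a vector $\boldsymbol\psi$ with

$$
S(\mathbf x)\le\boldsymbol\psi=S(\boldsymbol\psi)\le\boldsymbol\phi^*. \tag{C.1}
$$

For $z_i=e^{-\theta\psi_i}>0$, the middle equality reads $(\mathbf I-\mathbf W)\mathbf z=\mathbf e_n$. The matrix $(w_{ij}z_j/z_i)$ is then a walk matrix similar to $\mathbf W$. By (1), $\mathbf W^t\to\mathbf 0$, so $\mathbf I-\mathbf W$ is invertible and step 1 returns this $\boldsymbol\psi$.

**One update.** For the initial costs we can take $\mathbf x=\mathbf 0$. Suppose now that step 1 has returned $\boldsymbol\psi$, and let $S^+$ be the map after step 2 at node $k$. Then

$$
S^+_k(\boldsymbol\psi)=F_k(\boldsymbol\psi)\ge S_k(\boldsymbol\psi)=\psi_k,
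\qquad
S^+_i(\boldsymbol\psi)=\psi_i\quad(i\ne k).
$$

So the preceding paragraph applies to $S^+$ with $\mathbf x=\boldsymbol\psi$. By induction, the algorithm is well defined. By (C.1), the next vector $\boldsymbol\psi^+$ satisfies $\boldsymbol\psi\le\boldsymbol\psi^+\le\boldsymbol\phi^*$ and $\psi^+_k\ge F_k(\boldsymbol\psi)$.

**One sweep.** The vectors $\boldsymbol\psi$ never decrease and every $k\in\mathcal C$ is processed, so $\psi_k^{(t+1)}\ge F_k(\boldsymbol\psi^{(t)})$ on $\mathcal C$. The same holds outside $\mathcal C$, where $F_i(\boldsymbol\psi^{(t)})=\psi_i^{(t)}$. Induction on $t$ gives (8), and hence $\boldsymbol\psi\to\boldsymbol\phi^*$ by part 1 of the theorem. The costs assigned in step 2 tend to $F_k(\boldsymbol\phi^*)-\phi^*_j=c^*_{kj}$, and the returned policy tends to $\mathbf P^*$. ∎
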